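# Le Cam Equivalence of Logistic and Gaussian Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faury, Abeille, Calauzènes and Fercoq showed that the non-linearity constant $\kappa$ of a logistic bandit can be confined to a second-order term of a regret bound. We prove that this is a property of the statistical experiment itself. Outside $\tilde O(\kappa d^2/\eta^2)$ rounds, a logistic bandit and a Gaussian linear bandit simulate each other online, one observation for one observation, losing only a fraction $\eta$ of the Fisher information. The whole interaction is reproduced within total variation $\delta$, at a cost polylogarithmic in $T/\delta$. This holds for every parameter, every adaptive policy, and arbitrary changing arm sets chosen without access to the raw rewards. It also holds between other analytic models, including probit, Poisson and Cauchy observations. As an application, the minimax regret of logistic bandits over fixed arm sets is $(1+o(1))\frac c2\sqrt T$. Here $c$ is the constant of the Gaussian linear bandit, whose existence we also prove, and it does not depend on $\kappa$ or on the norm of the parameter.

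## Introduction

The linear bandit with Gaussian noise is the best understood structured bandit problem. Applications usually deliver clicks, counts or ratings instead, and these call for non-linear observation models. We ask whether such models give a different statistical problem at all.

**Logistic bandits.** Filippi et al. (2010) proved regret bounds proportional to $\kappa$, the inverse of the smallest slope of the link function. They argued from asymptotic normality that better bounds should hold. Faury et al. (2020) confirmed this with a self-normalized Bernstein inequality and obtained regret $\tilde O(d\sqrt T+\kappa d^2)$. Later work sharpened the leading term (Abeille et al., 2021; Lee et al., 2024). It also treated finite arm sets (Jun et al., 2021; Bae and Lee, 2026) and Thompson sampling (Perneczky et al., 2026).

**Limitations.** Each of these results reworks a linear argument for one algorithm and one criterion. They show that certain *bounds* for the two problems have the same order, up to logarithms. They do not compare the problems. In particular, they leave open whether the non-linearity affects the true leading term of the minimax regret.

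**Equivalence of experiments.** Le Cam (1986) compares two models by asking whether data from one can be turned into data from the other without knowing the parameter. If so, procedures and lower bounds transfer for every bounded loss. For fixed designs, Grama and Nussbaum (1998) proved that generalized linear models are asymptotically Gaussian in this sense. For adaptive designs, the closest results we know are limit theorems in shrinking neighbourhoods of a parameter. They concern finitely many batches (Hirano and Porter, 2023) or finitely many actions (Kuang and Wager, 2024; Adusumilli, 2025; van den Akker et al., 2025). Du et al. (2025) prove a related Bernstein–von Mises theorem.

**Contributions.** **1)** We prove a global, non-asymptotic and two-sided equivalence under fully adaptive sampling. An analytic model simulates any other that has slightly less Fisher information (Theorem 1). The overhead has the order of the second-order term of Faury et al. (2020). **2)** We deduce that the leading constant of the minimax regret is universal (Theorem 2). **3)** The main tool trades a single observation for Gaussian information, or the reverse, with exponentially small error (Lemma 1).

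## 1. Preliminaries

**Notations.** We write $\|x\|_M^2=x^\top Mx$, $M^+$ for the pseudo-inverse, and TV for total variation distance. The constants $C$ and those in $O(\cdot)$ depend only on the number $\gamma$ below. The notation $\tilde O$ also hides polylogarithmic factors.

### 1.1 Setting

At each round $t\le T$, a compact arm set $\mathcal X_t\subseteq\mathcal X$ is revealed and an arm $x_t\in\mathcal X_t$ is played. An observation $r_t$ is then drawn from the density $f_z$ with $z=x_t^\top\theta_*$.

**Assumption 1 (Arms and parameter).** The set $\mathcal X$ lies in the unit ball of $\mathbb R^d$. The parameter $\theta_*$ lies in a known compact set $\Theta$ contained in the ball of radius $S$.

Let $I$ be the smallest closed interval containing all the values $x^\top\theta$. A *model* is a family of positive densities $(f_z)$ indexed by a neighbourhood of $I$. Write $\ell_z(u,r)=\log(f_{z+u}(r)/f_z(r))$, with primes for derivatives in $u$. The Fisher information is $J(z)=\mathbb E_z[\ell_z'(0,r)^2]$.

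**Assumption 2 (Analytic likelihood).** There is $\gamma\ge4$ such that, for all $z\in I$, we have $0<J(z)\le\gamma$, the function $\ell_z(\cdot,r)$ extends analytically to the complex disc $|u|\le1/\gamma$, and
$$\mathbb E_z\,e^{M_z(r)/\gamma}\le\gamma,\qquad M_z(r):=|\ell_z'(0,r)|+\sup_{|u|\le1/\gamma}\frac{|\ell_z''(u,r)|}{J(z)}.$$

**Assumption 3 (Separation).** There is $\kappa\ge1$ such that $J(z)\ge1/\kappa$ and $\int\sqrt{f_zf_{z'}}\le e^{-(z-z')^2/(8\kappa)}$ for all $z,z'\in I$.

In the logistic model, $r$ is Bernoulli with mean $\mu(z)=1/(1+e^{-z})$. Then $J=\dot\mu$ and $\ell_z''=-\dot\mu(z)e^u/(1+\mu(z)(e^u-1))^2$, so Assumption 2 holds with $\gamma=4$ for every $S$. Assumption 3 holds with the usual $\kappa=1/\min_I\dot\mu$, by strong convexity of $\log(1+e^z)$.

The Gaussian model $N(z,1/v)$ has $J=v$ and satisfies both assumptions when $1/\kappa\le v\le\gamma$. Probit rewards, Poisson counts and additive Cauchy noise satisfy them with constants depending on $I$. In Theorem 1 the model may vary with the round and the arm, provided it is known and the constants stay the same. The proof never uses that it is fixed.

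### 1.2 Reminders on Gaussian statistics

For $\Lambda\succeq0$ and $v\ge0$, put
$$\mathsf G(\Lambda)=N(\Lambda\theta_*,\Lambda),\qquad \mathsf g_z(v)=N(vz,v).$$
Independent samples of $\mathsf G(\Lambda)$ and $\mathsf G(\Lambda')$ *merge*, by addition, into a sample of $\mathsf G(\Lambda+\Lambda')$. Conversely, let $b\sim\mathsf G(\Lambda)$ and $0\preceq\Gamma\preceq\Lambda$. Then
$$b_1=\Gamma\Lambda^+b+N(0,\Gamma-\Gamma\Lambda^+\Gamma)\qquad\text{and}\qquad b-b_1$$
are independent samples of $\mathsf G(\Gamma)$ and $\mathsf G(\Lambda-\Gamma)$. This *splitting* is classical and does not use $\theta_*$.

We call a stored sample of $\mathsf G(\Lambda)$ a *bank* with *balance* $\Lambda$. To *withdraw $v$ units along $x$* is to split off $\Gamma=vxx^\top$, which gives $sx$ with $s\sim\mathsf g_{x^\top\theta_*}(v)$. To *deposit* such an $s$ is to merge $sx$ into the bank. If $x=0$, the law of $s$ is known and it is simply drawn.

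### 1.3 Tuning

Fix $\eta\in(0,1/4]$ and $\delta\in(0,1/2]$. Choose $c_0$ small and then $C_0$ large, both depending only on $\gamma$, and set
$$L=\Big\lceil C_0\log\frac{\kappa dT(2+S)}{\eta\delta}\Big\rceil,\qquad h=\frac{c_0\eta}{L^6},\qquad m=\frac L{h^2},\qquad B=4mL,$$
$$k=L+1,\qquad\beta=25dL,\qquad D=80kdL,\qquad B_1=2kDB,\qquad\lambda=e^{-2L}.$$
A quantity is *negligible* if it is at most $C(dLT(1+S))^Ce^{-L}$. For large $C_0$, each negligible quantity below is at most $\delta$. For a list $\mathcal C$ of arms, put $H_{\mathcal C}=\kappa^{-1}\sum_{x\in\mathcal C}xx^\top$.

## 2. Challenges and contributions

| Result | Sampling | Parameter set | Error |
|---|---|---|---|
| Grama and Nussbaum (1998) | fixed design | global | $o(1)$ |
| Hirano and Porter (2023) | finitely many batches | local | limit theorem |
| Adusumilli (2025); van den Akker et al. (2025) | adaptive, finitely many actions | local | limit theorem |
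| **Theorem 1** | adaptive, arbitrary arm sets | global | $\delta$, at cost $\mathrm{polylog}(1/\delta)$ |

*Table 1. Gaussian approximations of regression and bandit experiments.*

**One observation at a time.** Randomizing a Bernoulli reward produces laws that lie on a line segment. Three distinct Gaussian laws never do. We cannot average repeated pulls either, because an arm may be offered only once and the learner needs an immediate answer. We therefore keep a hidden Gaussian bank, add each reward to it, and draw the answers from it. The bank acts as a catalyst, in the sense used for Blackwell dominance by Mu et al. (2021).

**Approximate versus exact normality.** A TV error $\delta$ can change the expected regret by $\delta T$. Central limit approximations have errors that decay only polynomially in the length of the warm-up, which is too slow. We turn the approximation error into an *announced failure*. A failure destroys some information, but what remains is Gaussian up to an exponentially small error.

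**Starting the bank.** The conversion needs Gaussian data before it can produce any. We resolve this circularity with a rapidly mixing Markov chain that nearly preserves the required Gaussian law.

**Outline.** Section 3 presents these tools. Section 4 gives the simulator and the two theorems, and Section 5 discusses their scope.

## 3. Trading observations for Gaussian information

### 3.1 An exchange lemma

**Lemma 1.** *Let a model satisfy Assumption 2. Let $\hat z\in I$ and suppose $w:=J(\hat z)\ge1/(2\kappa)$. There are two randomized procedures, which know $\hat z$ but not $z$ and may announce failure. For every $z\in I$ with $|z-\hat z|\le h$, their outcomes are within $Ce^{-L}$ in TV of the following descriptions.*

- ***Sell*** *takes independent $s\sim\mathsf g_z(m)$ and $r\sim f_z$. It fails with probability at most $\eta w/(32m)$. Given success, it returns a sample of $\mathsf g_z(m+w)$.*
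- ***Buy*** *takes $s\sim\mathsf g_z(m)$. It fails with probability at most $\eta w/(32m)$. Given success, it returns $r\sim f_z$ and a variable whose law given $r$ is $\mathsf g_z(m-\bar\jmath(r))$. Here $\bar\jmath$ is a known function with $|\bar\jmath|\le2\gamma Lw$ and $\mathbb E_z\bar\jmath\le(1+\eta/4)w$.*

*Sketch of proof.* Adding the score of $r$ to the centred $s$ gives the right density up to a relative error of order $wm^{-3/2}$, ignoring logarithms. A correction step, invoked with about this probability, cancels the error. A failure costs $m$ units, so the expected loss is a small fraction of $w$. The price $\bar\jmath$ is the truncated observed information. The proof is in Appendix A. ∎

**Comparison to prior work.** Rejection sampling is used to change distributions in average-case reductions (Brennan et al., 2018), and Lou et al. (2024) combine it with signed kernels. Amplifying Gaussian signals with an announced failure is an idea from quantum optics (Ralph and Lund, 2009). The point of Lemma 1 is that it has exponentially small error while losing almost no Fisher information, in both directions.

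### 3.2 Conversion under adaptive sampling

A *query* consists of an arm $x$, a value $\hat z\in I$, and a target model $Q$ that satisfies Assumption 2 and
$$\frac1{2\kappa}\le J_Q(\hat z)\le(1-\eta)J(\hat z).\tag{1}$$
The *converter* observes $r\sim f_{x^\top\theta_*}$ and performs two steps along $x$.

1. Withdraw $m$ units and Sell $r$. On success, deposit the result.
2. Withdraw $m$ units and Buy an observation of $Q$, repeating until success. Deposit the returned Gaussian variable and output the observation.

If the balance does not cover a withdrawal, the converter halts and answers arbitrarily from then on.

**Lemma 2.** *Consider a randomized user, who may know $\theta_*$, sees only the outputs, and makes at most $T$ queries. Before query $t$, the user chooses $\Gamma_t\succeq\Gamma_{t-1}$, where $\Gamma_1\succ\Gamma_0=0$. A fresh hidden sample of $\mathsf G(\Gamma_t-\Gamma_{t-1})$ is merged into the initially empty bank. Suppose that always*
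$$|\hat z_t-x_t^\top\theta_*|\le h\qquad\text{and}\qquad Bx_tx_t^\top\preceq\Gamma_t.$$
*Then the user's view is within negligible TV of the view in which each output is a fresh draw from $Q_t$ at $x_t^\top\theta_*$.*

### 3.3 Creating the initial Gaussian statistic

The next lemma supplies the Gaussian samples that Lemma 2 requires. Its own Gaussian input can have arbitrarily small information.

**Lemma 3.** *Let Assumptions 1–3 hold. Fix $W\succ0$ and a list $\mathcal C$ of at most $T$ arms such that*
$$B_1xx^\top\preceq W+H_{\mathcal C}\qquad\text{for all }x\in\mathcal C.\tag2$$
*For each arm, fix a value in $I$ within $h$ of $x^\top\theta_*$. From one fresh observation per arm and an independent sample of $\mathsf G(W/D)$, one can produce a vector whose law is within negligible TV of $\mathsf G(H_{\mathcal C}/(8k))$.*

Lemmas 2 and 3 are proved in Appendix B.

## 4. Algorithm and regret bounds

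### 4.1 The simulator

The simulator stands between the bandit and a learner. It *reserves* some rounds for itself and declares the others *live*. It keeps the converter's bank and a second bank, called the *fund*. All selections below follow fixed deterministic rules. Reserving rounds by an elliptical criterion follows Sawarni et al. (2024).

> **Algorithm 1.** Set $U=W=\lambda I_d$. Start the bank and the fund with independent $N(0,\lambda I_d/(16k))$ vectors, each with balance $\lambda I_d/(16k)$. At round $t$:
>
> 1. *Pilot round (reserved).* If some $x\in\mathcal X_t$ has $\|x\|^2_{U^{-1}}>h^2/\beta$, play it and add $xx^\top/\kappa$ to $U$. Recompute the estimate $\hat\theta$ of Lemma 7 from the pilot rounds.
> 2. *Seed round (reserved).* Otherwise, if some $x\in\mathcal X_t$ has $\|x\|^2_{W^{-1}}>2/B_1$, play it. Store it as *pending*, with its observation and the value $x^\top\hat\theta$. If it belongs to a list $\mathcal C$ of pending arms satisfying (2), perform a *refill*:
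>    - Split $\mathsf G(W/D)$ off the fund and apply Lemma 3.
>    - Split the result equally between the bank and the fund.
>    - Add $H_{\mathcal C}$ to $W$ and remove $\mathcal C$ from the pending list.
> 3. *Live round.* Otherwise, publish $\hat\theta_t=\hat\theta$. The learner chooses $x_t\in\mathcal X_t$ and a target $Q_t$ that satisfies Assumption 2 and (1) at $\hat z_t=x_t^\top\hat\theta_t$. Play $x_t$ and return the converter's output $o_t$.

The *transcript* consists of the arm sets, the types of the rounds, the arms played, the published estimates, the targets and the outputs. The learner and the environment may depend on it in any way, and the environment may know $\theta_*$. Neither sees the raw observations $r_t$. The *ideal interaction* is the same, except that each $o_t$ is a fresh draw from $Q_t$ at $x_t^\top\theta_*$.

**Theorem 1 (Equivalence).** *Under Assumptions 1–3, the following hold for every $\theta_*\in\Theta$, every environment and every learner.*

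1. *At most $N=C\kappa d^2L^{18}/\eta^2$ rounds are reserved. These rounds and their arms are determined by the arm sets. If the arm set is fixed, they come first.*
2. *In both interactions, with probability at least $1-\delta$, we have $|x^\top(\hat\theta_t-\theta_*)|\le h$ for every live round $t$ and every $x\in\mathcal X_t$.*
3. *The real and ideal transcripts are within $\delta$ in total variation.*

For logistic rewards, the learner can thus be given
$$o_t=x_t^\top\theta_*+N\Big(0,\ \frac1{(1-\eta)\dot\mu(x_t^\top\hat\theta_t)}\Big).$$
The mean is exactly linear and the variance is known. This is a finite-time form of the asymptotic normality invoked by Filippi et al. (2010), for the entire adaptive trajectory.

In the other direction, Gaussian observations of precision at least $\dot\mu(\hat z_t)/(1-\eta)$ yield logistic rewards. Hence policies, stopping rules, tests and confidence sets transfer both ways, and so do lower bounds.

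The exchange rate in (1) is optimal as $\eta\to0$. Even for i.i.d. pulls of one arm, testing two parameters at distance $T^{-1/2}$ rules out any fixed gain in Fisher information.

### 4.2 Universality of the minimax regret

Take $\mathcal X$ and $\Theta$ to be the balls of radii $1$ and $S$. Let $\mu$ now be any increasing reward function, and assume that $\log\dot\mu$ and $\log J$ are $\gamma$-Lipschitz on $I=[-S,S]$. Define
$$R_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(x^\top\theta_*)-\mu(x_t^\top\theta_*)\Big],\qquad \sigma(z)=\frac{\dot\mu(z)}{\sqrt{J(z)}},\qquad\sigma_*=\max_I\sigma.$$
Fix $d$ and $K\in\{2,3,\dots,\infty\}$. We consider two classes of problems: *fixed* arm sets with at most $K$ arms, and *oblivious* sequences of such sets. Let $\mathfrak R_T(S)$ be the minimax expected regret over the chosen class and over $\theta_*\in\Theta$. Let $\mathfrak R^{\rm G}_T(S)$ be the same quantity for the linear bandit with $N(0,1)$ noise.

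**Theorem 2 (Universality).** *Under these conditions and Assumptions 2–3, suppose that $\sigma_*=\sigma(0)$.*

1. *For fixed arm sets, there is $c(d,K)\in(0,\infty)$, independent of the model and of $S$, such that*
$$\lim_{T\to\infty}\frac{\mathfrak R^{\rm G}_T(S)}{\sqrt T}=c(d,K),\qquad\lim_{T\to\infty}\frac{\mathfrak R_T(S)}{\sqrt T}=\sigma_*\,c(d,K).$$
2. *For either class, let $g(T)\ge\sqrt T$ be regularly varying with index $1/2$, such as $\sqrt{T\log T}$. Then $\mathfrak R_T(S)/g(T)$ and $\sigma_*\mathfrak R^{\rm G}_T(1)/g(T)$ have the same upper limit and the same lower limit.*

For binary rewards with mean $\mu$, we have $\sigma=\sqrt{\mu(1-\mu)}$. The logistic and probit bandits therefore have exactly half the Gaussian constant, however large $\kappa$ is. Linear rewards with standard Cauchy noise have $\sigma_*=\sqrt2$.

The proof, in Appendix C, also gives a finite-time bound that does not need $\sigma_*=\sigma(0)$. With $\delta=1/T$,
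$$\mathfrak R_T(S)\le(1+3\eta)\,\sigma_*\,\mathfrak R^{\rm G}_T(\sqrt\gamma\,S)+(N+1)\big(\mu(S)-\mu(-S)\big).\tag3$$

*Remark.* For oblivious sequences, Li et al. (2019, Theorem 1) prove $\mathfrak R_T^{\rm G}(1)\le\mathrm{poly}(\log\log KT)\sqrt{dT\log T\log K}$. By (3) and Lemma 5, the logistic regret is at most $\sqrt{dT\log((2+S)T)\log K}$ up to iterated logarithms, plus $\tilde O(\kappa d^2+Sd)$. For comparison, Bae and Lee (2026) obtain $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ in this setting.

## 5. Discussion

After a polylogarithmic number of rounds, an analytic observation model affects an adaptive experiment only through its Fisher information. This explains why $\kappa$ can be removed from the leading terms of logistic bandit bounds.

**Scope.** The result is statistical. The constants and logarithmic powers are large, and we make no claim about running time. We prove that $c(d,K)$ exists but do not compute it. For changing arm sets we identify the upper and lower limits without proving convergence. Arm sets that react to the raw rewards are not covered, since they could reveal the contents of the bank.

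**Extension to other models.** Multinomial choice models depend on several linear forms of $\theta_*$ at once. Treating them would require a multivariate version of Lemma 1, which we leave open.

## Organization of the appendix

Appendix A proves Lemma 1. Appendix B proves Lemmas 2 and 3 and Theorem 1. Appendix C proves Theorem 2. Appendix D gives two concentration lemmas.

## A. Proof of Lemma 1

Put $u=z-\hat z$. Subtracting $v\hat z$ turns $\mathsf g_z(v)$ into $\mathsf g_u(v)$, and this step can be reversed, so we work with centred variables. Let
$$g^v_u(y)=g^v_0(y)\,e^{uy-vu^2/2}$$
be the density of $\mathsf g_u(v)$, and write $g_u=g_u^m$. Set $E=[-4mh,4mh]$ and $R=500Lh$. Recall that $mh^2=L$. By the choice of $c_0$, the product $LR$ is as small a constant as we wish.

### A.1 Cancelling an analytic error

**Lemma 4.** *Let $\rho\in(0,1/2]$, let $\Pi(dr\mid y)$ be a probability kernel, and put*
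$$\omega_u(dy,dr)=\mathbf 1_E(y)\,g_u(y)\,dy\,\Pi(dr\mid y).$$
*Let $\Phi(u,y,r)$ and $\Psi(u,y,r)$ be analytic in $|u|\le2R$ and real for real $u$. Suppose that $|\Psi-1|\le1/4$ and $|\Phi-\Psi|\le\rho/16$ on this disc.*

*Then there is a procedure, independent of $u$, that takes $s\sim g_u$ and either fails or outputs $(y,r)$. For real $|u|\le h$, its sub-probability output law $\mathsf O_u$ satisfies*
$$(1-\rho)\,\Phi\,\omega_u+\rho\,\mathsf O_u=p(u)\,\Psi\,\omega_u+O(e^{-L})$$
*in TV, for a number $p(u)\in[1-\rho,1]$.*

*Proof.* For a signed measure $\nu$ on $\mathbb R$, write $\hat\nu(u)=\int e^{ua}\nu(da)$ and $\|\nu\|=\int e^{5h|a|}\,|\nu|(da)$. This norm is submultiplicative under convolution.

*A measure whose transform is nearly $u$.* Write $\operatorname{arcsinh}\zeta=\sum_ib_i\zeta^i$, where $\sum_i|b_i|=\pi/2$. With $a_0=1/(Lh)$, define
$$\mathsf D=\frac1{a_0}\sum_{i\le L}b_i\Big(\frac{\delta_{a_0}-\delta_{-a_0}}2\Big)^{*i}.$$
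It is supported in $[-1/h,1/h]$, so $\|\mathsf D\|\le\frac\pi2e^5Lh\le R/2$. For real $|u|\le h$,
$$|\hat{\mathsf D}(u)-u|\le\tfrac\pi2Lh\,\sinh(1/L)^{L+1}\le he^{-L}.\tag4$$

*A dominating measure.* Put $\nu=\sum_{i\ge0}R^{-i}|\mathsf D|^{*i}$. Then $\|\nu\|\le2$ and $\nu*|\mathsf D|^{*i}\le R^i\nu$.

For $F(u)=\sum_iF_iu^i$, define $F(\mathsf D)=\sum_iF_i\mathsf D^{*i}$, whose transform is $F(\hat{\mathsf D}(u))$. If $|F|\le\epsilon$ on $|u|\le2R$, Cauchy's estimates give $|F_i|\le\epsilon(2R)^{-i}$. Hence $|F(\mathsf D)|\le\epsilon\nu$ and $|\nu*F(\mathsf D)|\le2\epsilon\nu$. It follows that
$$\nu_{y,r}:=\nu*\Psi(\mathsf D,y,r)+\frac{4(1-\rho)}\rho(\Psi-\Phi)(\mathsf D,y,r)$$
satisfies $|\nu_{y,r}-\nu|\le\frac34\nu$. In particular, $0\le\nu_{y,r}\le2\nu$. All these measures live on $a_0\mathbb Z$.

*The procedure.* Draw $a$ from the sub-probability measure $\frac12e^{5h|a|}\nu$, and fail with the remaining probability. Put $y=s-a$, and fail unless $y\in E$ and $|s|\le5mh$. Draw $r\sim\Pi(\cdot\mid y)$. Output $(y,r)$ with probability
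$$\frac12e^{-5h|a|}\,\frac{g_0(y)}{g_0(s)}\,\frac{\nu_{y,r}(a)}{\nu(a)},$$
and fail otherwise. This number is at most one, because $g_0(y)/g_0(s)=e^{a(s+y)/(2m)}\le e^{5h|a|}$.

Since $g_u(y+a)\,g_0(y)/g_0(y+a)=g_u(y)e^{ua}$, the density of $\mathsf O_u$ with respect to $\omega_u$ is
$$\frac14\sum_ae^{ua}\,\nu_{y,r}(a)\,\mathbf 1\{|y+a|\le5mh\}.$$
The excluded terms have $|a|>mh$ and sum to at most $2e^{-4L}\|\nu\|$. The full sum is $\hat\nu_{y,r}(u)$.

By (4) and Cauchy's bound on derivatives, replacing $\hat{\mathsf D}(u)$ by $u$ in $\Psi$ and in $(\Psi-\Phi)/\rho$ costs $O(e^{-L})$. So the density equals
$$\frac{\hat\nu(u)}4\Psi+\frac{1-\rho}\rho(\Psi-\Phi)+O(e^{-L}).$$
The claim follows with $p(u)=1-\rho+\rho\,\hat\nu(u)/4$. ∎

Sell and Buy each run a basic step with probability $1-\rho$, and the procedure of Lemma 4 with probability $\rho$. They do not report which one was used. It remains to describe the basic steps and check the hypotheses of Lemma 4.

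### A.2 A Taylor estimate

Let $\mathbb E_0$ denote expectation under $f_{\hat z}$, and drop the subscript $\hat z$ from $\ell$ and $M$. Put
$$\xi=\ell'(0,r),\qquad j=-\ell''(0,r),\qquad\varphi(u,r)=\ell(u,r)-u\xi+ju^2/2.$$
On $|u|\le1/\gamma$ we have $|\ell(u,r)|\le2|u|M$. We may therefore differentiate $\mathbb E_0e^{\ell(u,r)}=1$, which gives $\mathbb E_0\xi=0$ and $\mathbb E_0\xi^2=\mathbb E_0j=w$.

Let $\Omega=\{M\le2\gamma L\}$. By Assumption 2,
$$\mathbb E_0\big[\mathbf 1_{\Omega^c}\,e^{M/(2\gamma)}\big]\le\gamma e^{-L}.\tag5$$
Put $\epsilon=wL^2R^3$. Since $w\ge1/(2\kappa)$, the choice of $L$ gives $e^{-L}\le\epsilon$. On $\Omega$ we have $|\xi|\le2\gamma L$ and $|j|\le2\gamma Lw$. The Schwarz lemma, applied to $\ell''(u,r)-\ell''(0,r)$, gives $|\varphi|\le C\epsilon$ on $\Omega$ for $|u|\le2R$.

We claim that, for $|\tau|\le R$ and complex $|\zeta|\le2R^2$,
$$\mathbb E_0\Big[\mathbf 1_\Omega\exp\Big(\tau\xi-\frac{\xi^2}{2m}-\zeta j+O(\epsilon)\Big)\Big]=1+\frac w2\Big(\tau^2-\frac1m\Big)-\zeta w+O(\epsilon).\tag6$$
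Write the exponent as $\tau\xi+Y$. On $\Omega$ we have $|Y|\le CR^2(\xi^2+wL)$ and $|\tau\xi|+|Y|\le CLR$. Thus
$$e^{\tau\xi+Y}=1+\tau\xi+\tfrac12\tau^2\xi^2+Y+O\big(LR^3(\xi^2+wL)\big).$$
Take expectations on $\Omega$. By (5), removing $\mathbf 1_\Omega$ from the terms in $1,\xi,\xi^2$ and $j$ costs $O(e^{-L})$. This proves (6).

Below, $y\in E$ and $\tau=y/m$, so $|\tau|\le4h$.

### A.3 Sell

The basic step outputs $y=s+\xi(r)$, and fails unless $r\in\Omega$ and $y\in E$. Take $\Pi$ trivial. The output law is $\Phi\,\omega_u$, where
$$\Phi=\mathbb E_0\Big[\mathbf 1_\Omega\, e^{\ell(u,r)}\frac{g_u(y-\xi)}{g_u(y)}\Big]=\mathbb E_0\Big[\mathbf 1_\Omega\exp\Big(\tau\xi-\frac{\xi^2}{2m}-\frac{ju^2}2+\varphi\Big)\Big].$$
The desired density ratio is
$$\Psi=\frac{g_u^{m+w}(y)}{g_u(y)}=\exp\Big(\frac{w\tau^2}{2(1+w/m)}-\frac{wu^2}2-\frac12\log\Big(1+\frac wm\Big)\Big).$$
By (6) and a direct expansion, both equal $1+\frac w2(\tau^2-u^2-1/m)+O(\epsilon)$ for $|u|\le2R$. So Lemma 4 applies with $\rho=C\epsilon$. The measure $\Psi\omega_u$ is $\mathsf g_u(m+w)$ restricted to $E$, and it misses mass at most $2e^{-L}$.

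### A.4 Buy

For $r\in\Omega$, put $\chi(y,r)=g_0^{m-j}(y-\xi)/g_0(y)$. Expanding the Gaussian densities gives
$$\log\chi=\tau\xi-\frac{\xi^2}{2m}-\frac j2\Big(\tau^2-\frac1m\Big)+O(\epsilon).$$
By (6), $Z(y):=\mathbb E_0[\mathbf 1_\Omega\,\chi]=1+O(\epsilon)$.

The basic step sets $y=s$ and fails unless $y\in E$. It then draws $r$ from
$$\Pi(dr\mid y)=\mathbf 1_\Omega\,\chi(y,r)\,f_{\hat z}(r)\,dr/Z(y).$$
Thus $\Phi=1$. Apply Lemma 4 with $\Psi=Z(y)e^{\varphi(u,r)}=1+O(\epsilon)$ and $\rho=C\epsilon$. On success, return $r$ and $y-\xi(r)$.

On $E\times\Omega$, the measure $\Psi\omega_u$ has density
$$g_u(y)\,\chi(y,r)\,e^{\varphi(u,r)}f_{\hat z}(r)=g_u^{m-j}(y-\xi)\,f_z(r).$$
This is the required law, with $\bar\jmath=j\mathbf 1_\Omega$. The mass missing outside $E\times\Omega$ is $O(e^{-L})$, by (5) and a Gaussian tail bound. Moreover,
$$\mathbb E_z\bar\jmath=\mathbb E_0\big[\mathbf 1_\Omega\,j\,e^{\ell(u,r)}\big]=w+O(wL^2h+e^{-L})\le(1+\eta/4)w.$$

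For both procedures, $\rho m\le CwL^6h\le\eta w/32$ when $c_0$ is small. This completes the proof of Lemma 1. ∎

## B. Proofs of the simulation results

We use the following telescoping fact. Let a system evolve by Markov kernels $\mathsf K_n$ from an initial law $\mathbb Q_0$. If laws $\mathbb Q_n$ satisfy $\mathrm{TV}(\mathbb Q_{n-1}\mathsf K_n,\mathbb Q_n)\le\epsilon_n$, then the law after $n$ steps is within $\sum_{i\le n}\epsilon_i$ of $\mathbb Q_n$.

### B.1 Proof of Lemma 2

Let the *record* consist of the user's view and the announced failures. It determines the balance $\Lambda$. The state of the system is the record together with the bank.

Define the reference laws as follows. Failures and outputs are drawn according to the exact descriptions in Lemma 1. Given the record, the bank has law $\mathsf G(\Lambda)$.

The user's moves and the deliveries of Gaussian samples preserve this form exactly. A withdrawn variable is independent of the remaining bank, given the record. So each call of Sell or Buy preserves the form up to $Ce^{-L}$. The expected number of calls under the reference law is at most $3T$. By telescoping, it remains to show that the converter halts with negligible probability under that law.

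Continue the reference record formally past any halt. Put $w_t=J(\hat z_t)$. Let $F_t\in\{0,1\}$ and $F_t'$ count the failures of Sell and Buy in query $t$. The balance after that query is
$$\Lambda_t=\Gamma_t-\sum_{i\le t}\Delta_i\,x_ix_i^\top,\qquad\Delta_t=(m+w_t)F_t+mF_t'+\bar\jmath_t-w_t.$$
Given the past and the query, the variables $F_t,F'_t,\bar\jmath_t$ are independent.

Put $p=\eta w_t/(32m)$. The variable $F_t$ is Bernoulli and $F_t'$ is geometric, each with failure probability at most $p$. Hence $\mathbb Ee^{F_t}$ and $\mathbb Ee^{F'_t}$ are at most $e^{4p}$. By (1) and Lemma 1, $\mathbb E\bar\jmath_t\le(1-3\eta/4)w_t$ and $\bar\jmath_t^{\,2}/(2m)\le\eta w_t/4$. Therefore
$$2m\log\mathbb Ee^{\Delta_t/(2m)}\le16mp+(1-3\eta/4)w_t+\eta w_t/4-w_t=0.$$

Apply Lemma 6 with normalizers $\Gamma_t/B$. Outside a negligible event,
$$\sum_{i\le t}\Delta_i\,x_ix_i^\top\preceq\frac{2mL}B\Gamma_t=\frac{\Gamma_t}2\qquad\text{for all }t.$$
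So the balance is at least $\Gamma_t/2$ at the start and at the end of query $t$. During the query it is lowest just after the first or the last withdrawal. Both values are at least $\Gamma_t/2-2m\,x_tx_t^\top\succ0$, so the converter does not halt. ∎

### B.2 Proof of Lemma 3

Write $H=H_{\mathcal C}$, $V=H/(8k)$ and $\alpha=4/D$.

*Partition.* Assign the arms independently and uniformly to $k$ bins $\mathcal C_1,\dots,\mathcal C_k$. For a given bin and arm, $\zeta=\frac1{2k}-\mathbf 1\{x\in\mathcal C_i\}$ satisfies $\mathbb Ee^\zeta\le1$. Lemma 6, with normalizer $(W+H)/B_1$, shows that some assignment satisfies
$$H_{\mathcal C_i}\succeq\frac H{2k}-\frac{W+H}{2kD}\qquad\text{for all }i.\tag7$$
Fix such an assignment. Split the given Gaussian sample into $2k$ independent pieces with law $\mathsf G(W/(2kD))$, two for each bin.

*One pass.* Pass $i$ takes a vector $b$ and treats it as a sample of $\mathsf G(\alpha V)=\mathsf G(H/(2kD))$. It merges $b$ with one piece. The resulting balance is $(W+H)/(2kD)$, which dominates $Bxx^\top$ for all $x\in\mathcal C$ by (2).

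The pass runs the converter on $\mathcal C_i$ with Gaussian targets of precision $1/(2\kappa)$. It combines the outputs into a statistic with information $H_{\mathcal C_i}/2$ and merges in the second piece. By (7) the total information dominates $V$, so the pass can split off a vector $y$ with information $V$.

For any input, $y$ lies in the range of $V$. If $b\sim\mathsf G(\alpha V)$ independently of the data of bin $i$, then Lemma 2 shows that $y$ is within negligible TV of $\mathsf G(V)$.

*The chain.* Let $\tilde\theta$ be the estimate of Lemma 7, computed from all the observations in $\mathcal C$. Start from $b=0$. For $i=1,\dots,L$:

1. Run pass $i$ on $b$ to obtain $y$.
2. If $\|y-V\tilde\theta\|_{V^+}>2\sqrt\beta$, reset $y$ to $V\tilde\theta$.
3. Set $b=\alpha y+N(0,\alpha(1-\alpha)V)$.

Finally, run pass $k$ on $b$ and output its result.

*Mixing.* Condition on all the observations and pieces. Any two values of $y$ after step 2 are within $4\sqrt\beta$ in $\|\cdot\|_{V^+}$. The corresponding laws in step 3 are therefore within
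$$2\sqrt{\beta\alpha/(1-\alpha)}\le2\sqrt{2.5/k}\le1/e$$
in TV. By Doeblin's contraction argument, changing the initial $b$ changes the output law by at most $e^{-L}$. We may thus assume that the chain starts from an independent sample of $\mathsf G(\alpha V)$.

*Invariance.* With this start, first omit the resets. Step 3 maps $\mathsf G(V)$ to $\mathsf G(\alpha V)$, and each pass uses fresh data. By induction, every $y$, including the output, is within negligible TV of $\mathsf G(V)$.

Outside a negligible event, every $y$ then satisfies $\|y-V\theta_*\|_{V^+}\le\sqrt d+\sqrt{2L}\le\sqrt\beta$, and Lemma 7 gives $\|\tilde\theta-\theta_*\|_V\le\sqrt\beta$. On this event no reset would be triggered. Restoring the resets therefore changes the law negligibly. ∎

### B.3 Proof of Theorem 1

*Counting.* Any list $\mathcal C$ of at most $T$ arms satisfies $\log\det(I_d+H_{\mathcal C}/\lambda)\le3dL$. A pilot round multiplies $\det U$ by more than $1+h^2/(\kappa\beta)$. So there are at most $6\kappa\beta dL/h^2$ pilot rounds.

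At a refill, the new arm satisfies $\|x\|^2_{W^{-1}}>2\|x\|^2_{(W+H_{\mathcal C})^{-1}}$. Thus $W+H_{\mathcal C}\not\preceq2W$, and $\det W$ at least doubles. There are at most $5dL$ refills.

Let $\mathcal Q$ list the arms of the seed rounds that caused no refill. We bound its size by an outlier-removal argument, as in Dunagan and Vempala (2004). Suppose that a non-empty $\mathcal C'\subseteq\mathcal Q$ had $B_1xx^\top\preceq\lambda I_d+H_{\mathcal C'}$ for all $x\in\mathcal C'$. When its last member arrived, every member was either pending or already counted in $W$. The pending members would then satisfy (2) and cause a refill, which is a contradiction.

So every non-empty $\mathcal C'\subseteq\mathcal Q$ contains an arm whose removal multiplies $\det(\lambda I_d+H_{\mathcal C'})$ by less than $1-1/(\kappa B_1)$. Removing arms one at a time gives $|\mathcal Q|\le3\kappa B_1dL$. Since $B_1=O(dL^{17}/\eta^2)$, the bound on $N$ follows.

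The matrices $U$ and $W$ depend only on the arm sets and change only on reserved rounds. This gives the rest of part 1.

*Accuracy.* Part 2 follows from Lemma 7 and the Cauchy–Schwarz inequality. The same bound holds for the values stored on seed rounds. From now on, stop the interaction as soon as the conclusion of Lemma 7 fails for the pilot estimate. This changes either law negligibly.

*Refills.* At any time the fund has received $W/(16k)$. Its payments, including the next one, total at most $5dL\,W/D=W/(16k)$. So it can always pay.

Replacing the two initial vectors by samples of $\mathsf G(\lambda I_d/(16k))$ costs at most $S\sqrt\lambda$ in TV, which is negligible. A pending observation is not used before its refill, so we may draw it at that time.

Apply telescoping with reference laws under which the fund has law $\mathsf G$ of its balance, given the transcript, the pilot data and the bank. At a refill, the payment is independent of what remains in the fund. By Lemma 3 and splitting, the refill then gives the fund and the bank independent fresh samples of $\mathsf G(H_{\mathcal C}/(16k))$, up to negligible error. We may therefore assume that the bank receives exactly such samples.

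*Live rounds.* Apply Lemma 2 with $\Gamma_t=W/(16k)$. The user consists of the environment, the learner and the pilot procedure. On a live round,
$$\Gamma_t\succeq\frac{B_1}{32k}x_tx_t^\top\succeq Bx_tx_t^\top.$$
So the hypotheses of Lemma 2 hold, and part 3 follows. ∎

## C. Regret proofs

Take $\delta=1/T$. Minimax regrets are non-decreasing in $T$ and in $S$. An optimal policy below means one that is within $1$ of the minimax value; this slack can be made arbitrarily small.

### C.1 Upper comparison

On a live round, put $z_t=\max_{x\in\mathcal X_t}x^\top\hat\theta_t$ and
$$\mathcal X_t'=\{x\in\mathcal X_t:x^\top\hat\theta_t\ge z_t-2h\}.$$
Request Gaussian outputs of precision $v_t=(1-2\eta)J(z_t)$. This satisfies (1) on $\mathcal X'_t$, because $\log J$ is $\gamma$-Lipschitz.

Let $a_t=\sqrt{1-2\eta}\,\dot\mu(z_t)/\sigma_*$, so that $a_t^2\le v_t\le\gamma$. Offer the arm set $a_t\mathcal X_t'/\sqrt\gamma$ to an optimal Gaussian policy. Give it $a_to_t$, with independent noise added to bring the variance up to one.

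In the ideal interaction, condition on the pilot observations. The Gaussian policy then faces a problem of the same class, with parameter $\sqrt\gamma\,\theta_*$.

On the event of Theorem 1(2), the set $\mathcal X_t'$ contains the best arm, and $|x^\top\theta_*-z_t|\le3h$ for all $x\in\mathcal X'_t$. The regret of a live round is then at most its Gaussian regret multiplied by
$$e^{3\gamma h}(1-2\eta)^{-1/2}\sigma_*\le(1+3\eta)\sigma_*.$$
The exceptional events are negligible, so together they have probability at most $1/T$. Adding the reserved rounds gives (3).

### C.2 Lower comparison

Put $s=\min(S,\eta/\gamma)$ and $v=J(0)/(1-2\eta)$. Consider a Gaussian problem with unit noise and parameter $\sqrt v\,\theta_*$, where $\|\theta_*\|\le s$. Dividing its observations by $\sqrt v$ gives the model $N(x^\top\theta_*,1/v)$.

Apply Theorem 1 with this source, with constant $2\gamma$, and with $(f_z)$ as the target. Condition (1) holds because $J\le e^\eta J(0)\le(1-\eta)v$ on $[-s,s]$. Run an optimal policy for $(f_z)$ on the live rounds, whose arm sets are deterministic.

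On $[-s,s]$ we have $\dot\mu\ge e^{-\eta}\dot\mu(0)$. So the regret of this policy is at least its Gaussian regret multiplied by $e^{-\eta}\dot\mu(0)/\sqrt v\ge(1-3\eta)\sigma(0)$. With all parameters other than $T$ fixed,
$$\mathfrak R_T(S)\ge(1-3\eta)\,\sigma(0)\,\mathfrak R_T^{\rm G}(s\sqrt v)-\mathrm{polylog}(T).\tag8$$

### C.3 Changing the radius

**Lemma 5.** *For either class and every integer $q\ge1$,*
$$\mathfrak R_T^{\rm G}(S)\le\frac{1+\eta}q\,\mathfrak R^{\rm G}_{q^2T}(S/q)+O(SdL^2/\eta),$$
*where $L$ is computed with $\kappa=1$ and does not depend on $q$.*

*Proof.* Set $W=\lambda I_d$. Start a bank from $N(0,\lambda I_d)$, which is within negligible TV of $\mathsf G(\lambda I_d)$. If some arm has $\|x\|^2_{W^{-1}}>\eta/(2L)$, play it, deposit the observation, and add $xx^\top$ to $W$. This happens at most $12dL^2/\eta$ times.

On every other round, offer $\mathcal X_t$ to an inner policy $q^2$ times. Answer each of its choices by withdrawing $v=(1-\eta)/q^2$ units and dividing by $\sqrt v$. Then play one of these $q^2$ choices uniformly at random and deposit the observation.

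Until a withdrawal is refused, the inner policy faces exactly a unit-noise problem with parameter $\sqrt v\,\theta_*$, of norm at most $S/q$. The expected outer regret on these rounds is the inner regret divided by $q^2\sqrt v=q\sqrt{1-\eta}$.

It remains to bound the probability of a refusal. Let $\bar M_t$ be the average of $xx^\top$ over the inner choices, so that round $t$ withdraws $(1-\eta)\bar M_t$. Apply Lemma 6 with
$$\Gamma_t=\frac{\eta W}{2L},\qquad X_t=-\eta\,x_tx_t^\top,\qquad A_t=-\eta(1-\eta)\bar M_t.$$
Its hypothesis follows from $\log Y\preceq Y-I_d$ and from $e^{-\eta y}\le1-\eta(1-\eta)y$ on $[0,1]$. Outside a negligible event, the cumulative net withdrawal after each round is at most $W/2$. Within a round, at most $\Gamma_t\prec W/2$ more is withdrawn. So no withdrawal is refused. ∎

### C.4 Proof of Theorem 2

*Part 2.* Let $s<S$ and fix $q\ge S/s$. For $q^2T\le T'<q^2(T+1)$, Lemma 5 gives
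$$\mathfrak R^{\rm G}_T(s)\le\mathfrak R_T^{\rm G}(S)\le\frac{1+\eta}q\,\mathfrak R^{\rm G}_{T'}(s)+o(\sqrt T).$$
Here $g(T')\sim q\,g(T)$, and $\eta$ is arbitrary. So the upper and lower limits of $\mathfrak R_T^{\rm G}(S)/g(T)$ do not depend on $S$. Combine this with (3) and (8), and let $\eta\to0$.

*Existence of the limit.* Fix $T$. Apply Lemma 5 with $q=\lfloor\sqrt{T'/T}\rfloor$ and let $T'\to\infty$. This gives
$$\frac{\mathfrak R^{\rm G}_T(S)}{\sqrt T}\le(1+\eta)\liminf_{T'\to\infty}\frac{\mathfrak R^{\rm G}_{T'}(S)}{\sqrt{T'}}+O\Big(\frac{SdL^2}{\eta\sqrt T}\Big).$$
Let $T\to\infty$ and then $\eta\to0$. The upper limit is at most the lower limit, so the limit exists. It is positive by the two-point argument with arms $\pm e_1$ and parameters $\pm e_1/\sqrt T$.

*Finiteness for fixed arm sets.* We use phased elimination. Constants in this paragraph may depend on $d$ and $S$. Let $n$ be the least integer with $4^n\ge T$.

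In phase $i=1,\dots,n$, choose among the surviving arms a basis of their span with maximal volume. Every survivor has coordinates in $[-1,1]$ in this basis. Pull each basis arm $n_i=\lceil4^i(3/2)^{n-i}\rceil$ times, and keep the arms whose estimated value is within $2^{-i}$ of the best estimate. These phases cover the horizon.

The largest estimation error $e_i$ satisfies $\mathbb Ee_i^4=O(n_i^{-2})$. In phase $i$, the best surviving value falls by at most
$$2e_i\,\mathbf 1\{2e_i>2^{-i}\}\le16\cdot8^i\,e_i^4,$$
whose expectation is $O(2^{-n}(8/9)^{n-i})$. These losses cost $O(T2^{-n})$ in total.

The survivors of phase $i$ have values within $2^{-i}+2e_i$ of each other. The remaining expected regret is therefore $O(n_1+\sum_{i<n}2^{-i}n_{i+1})=O(2^n)$. Both contributions are $O(\sqrt T)$.

Part 1 now follows from part 2 with $g(T)=\sqrt T$. ∎

## D. Useful lemmas

**Lemma 6.** *Let $X_t$ be adapted and $A_t$ predictable symmetric $d\times d$ matrices. Let $\Gamma_t\succ0$ be predictable and non-decreasing. Suppose that*
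$$\log\mathbb E_{t-1}\exp\big(\Gamma_t^{-1/2}X_t\Gamma_t^{-1/2}\big)\preceq\Gamma_t^{-1/2}A_t\Gamma_t^{-1/2}.$$
*Then, with probability at least $1-dT^2e^{-L}$, we have $\sum_{i\le t}(X_i-A_i)\preceq L\Gamma_t$ for all $t\le T$.*

*The hypothesis holds with $A_t=0$ if $X_t=\zeta_tx_tx_t^\top$, where $x_t$ is predictable, $x_tx_t^\top\preceq\Gamma_t$ and $\mathbb E_{t-1}e^{\zeta_t}\le1$.*

*Proof.* Put $Y_t=\sum_{i\le t}(X_i-A_i)$ and $Z_t=\operatorname{tr}\exp(\Gamma_t^{-1/2}Y_t\Gamma_t^{-1/2})$. For a fixed symmetric $H$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Hence
$$\mathbb E_{t-1}Z_t\le\operatorname{tr}\exp\big(\Gamma_t^{-1/2}Y_{t-1}\Gamma_t^{-1/2}\big).$$
Replacing $\Gamma_{t-1}$ by $\Gamma_t$ is a congruence by an invertible contraction. By Ostrowski's theorem, it multiplies each ordered eigenvalue by a number in $(0,1]$. The right side is therefore at most $Z_{t-1}+d$.

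Since $\mathbb EZ_1\le d$, we get $\mathbb EZ_t\le dt$. Markov's inequality and a union bound prove the first claim. The second follows from Jensen's inequality. ∎

**Lemma 7.** *Let Assumptions 1–3 hold. Let $\mathcal N\subseteq\Theta$ be an $e^{-L}$-net with $|\mathcal N|\le(1+2Se^L)^d\le e^{2dL}$. For adaptively chosen arms, let $\hat\theta_n$ maximize the likelihood of the first $n$ observations over $\mathcal N$. Put $H_n=\kappa^{-1}\sum_{i\le n}x_ix_i^\top$. Outside a negligible event,*
$$\|\hat\theta_n-\theta_*\|^2_{\lambda I_d+H_n}\le\beta\qquad\text{for all }n\le T.$$

*Proof.* Let $\mathcal L_n(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta_*$. By Assumption 3,
$$\exp\Big(\tfrac12\mathcal L_n(\theta)+\tfrac18\|\theta-\theta_*\|^2_{H_n}\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-e^{-L}$ the exponent is at most $3dL$ for all $n$ and all $\theta\in\mathcal N$.

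Let $\theta^\circ\in\mathcal N$ be nearest to $\theta_*$. Then
$$\max_n|\mathcal L_n(\theta^\circ)|\le2e^{-L}\sum_{i\le T}M_{x_i^\top\theta_*}(r_i).$$
By Markov's inequality, this is at most $1$ outside a negligible event. In that case $\mathcal L_n(\hat\theta_n)\ge-1$, and so
$$\|\hat\theta_n-\theta_*\|^2_{\lambda I_d+H_n}\le24dL+4+4S^2\lambda\le\beta.\qquad∎$$
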